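# A short proof of the gradient formula for nondegenerate linear chance constraints under Gaussian distribution

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15.

*Key words and phrases.* Chance constraints, Gaussian probability of polyhedra, singular normal distribution, gradient formula.

**Abstract.** Let $\xi$ be Gaussian with positive definite covariance matrix, and let the system $Ax\le z$ be nondegenerate, meaning that the rows active at any solution are linearly independent. Henrion and Möller expressed the partial derivatives of $\mathbb P(A\xi\le z)$ with respect to $z$ through Gaussian probabilities of reduced systems, and showed that these systems are again nondegenerate. We give a short, self-contained proof of their theorem under the same assumptions. The difference quotient is enclosed between two products of one-dimensional probabilities. The bounds have the same limit because the reduced system is nondegenerate, which is read off from a block triangular matrix. No inclusion-exclusion identity, integral representation or dominated convergence argument is needed.

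## 1. Introduction

A linear chance constraint asks a decision vector $z$ to satisfy

$$\mathbb P(A\xi\le z)\ge p,\tag{1}$$

where $A$ is a fixed matrix, $\xi$ is a random vector and $p$ is a prescribed safety level. Optimization methods for (1) need derivatives of its left-hand side. Under compactness assumptions, these can be written as surface integrals [8], [11]. For Gaussian $\xi$ one would rather have probabilities of the same kind as in (1), so that one routine computes both values and derivatives.

When $A\xi$ has a regular Gaussian distribution, such a formula is classical [12, p. 204]. Henrion and Möller [6, Theorem 3.3] extended it to arbitrary matrices $A$, at right-hand sides for which $Ax\le z$ is nondegenerate. They expand the probability by the inclusion-exclusion identity of Naiman and Wynn [10], differentiate each term, and use the identity again to sum the result. Later work treats subdifferentials of singular Gaussian distribution functions [2] and nonlinear systems [1].

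The shortest argument known to us for a formula of this type is due to Mulgund. We quote his result for comparison and do not use it.

**Theorem 1.1** ([9, Lemma 3.1]). *Let $\xi\sim\mathcal N(0,I_s)$, let $a_1,\dots,a_m$ be unit vectors, and let $\varphi$ be the standard normal density. On the set of those $z$ for which no two hyperplanes $a_i^Tx=z_i$ coincide, $\mathbb P(A\xi\le z)$ is continuously differentiable, and its $j$-th partial derivative is*

$$\varphi(z_j)\,\mathbb P\big(a_i^T\xi\le z_i\ (i\ne j)\ \big|\ a_j^T\xi=z_j\big).$$

Mulgund writes the probability as an integral of conditional probabilities, proves by dominated convergence that the integrand is continuous, and differentiates the integral. His statement does not contain that of [6]. Its hypothesis does not follow from nondegeneracy, and it addresses neither the vanishing derivatives nor the nondegeneracy of the reduced system.

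The aim of this note is to prove the whole theorem of [6] by more elementary means than either argument. We replace the integral representation by one two-sided inequality. We also prove the nondegeneracy of the reduced system first, because it then yields both cases of the formula. The theorem is not new, and the contribution is the proof in Section 3. Section 4 gives some consequences and details what is owed to earlier work.

## 2. Linear chance constraints with Gaussian distribution

Throughout, $A$ is a matrix of order $(m,s)$ with rows $a_i^T$, and $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. We study

$$\beta(z):=\mathbb P(A\xi\le z)\qquad(z\in\mathbb R^m).$$

Nothing is assumed about the rank of $A$, and the polyhedron $Ax\le z$ may be unbounded or empty. We write $A^{(j)}$ and $z^{(j)}$ for $A$ and $z$ with row $j$ removed, and $A^J$ for the submatrix with rows indexed by $J$.

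For an index $j$ with $a_j\ne0$, put

$$\sigma^2:=a_j^T\Sigma a_j,\qquad v:=\sigma^{-2}\Sigma a_j,\qquad w^{(j)}:=\mu+(z_j-a_j^T\mu)\,v,\tag{2}$$

and let $L^{(j)}$ be any matrix of order $(s,s-1)$ with

$$L^{(j)}L^{(j)T}=\Sigma-\sigma^2vv^T.\tag{3}$$

These are the quantities appearing in the formula of [6]. To see that $L^{(j)}$ exists, write $\Sigma=PP^T$ with $P$ square, complete the unit vector $u:=P^Ta_j/\sigma$ to an orthogonal matrix $(U,u)$, and take $L^{(j)}=PU$. Indeed, $UU^T=I_s-uu^T$ and $Pu=\sigma v$.

Finally, $f_j$ denotes the density of $\mathcal N(a_j^T\mu,\sigma^2)$. The cases $s=1$ and $m=1$ are covered by the conventions $\mathbb R^0=\{0\}$ and $\max\emptyset=-\infty$.

## 3. Main result

The *active set* of a solution $x$ of $Ax\le z$ is $\{i\mid a_i^Tx=z_i\}$. Let $\mathcal I(A,z)$ be the family of the active sets of all solutions.

**Definition 3.1.** The system $Ax\le z$ is *nondegenerate* if $\operatorname{rank}A^I=\#I$ for every $I\in\mathcal I(A,z)$.

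In particular, a zero row is never active at a solution of a nondegenerate system. Thus $\{j\}\in\mathcal I(A,z)$ implies $a_j\neq0$.

**Theorem 3.1** (Henrion and Möller [6, Theorem 3.3]). *Let $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $Ax\le z$ be nondegenerate. Then, for $j=1,\dots,m$,*

$$\frac{\partial\beta}{\partial z_j}(z)=\begin{cases}0&\text{if }\{j\}\notin\mathcal I(A,z),\\[3pt] f_j(z_j)\,\mathbb P\big(A^{(j)}L^{(j)}\xi^{(j)}\le z^{(j)}-A^{(j)}w^{(j)}\big)&\text{if }\{j\}\in\mathcal I(A,z),\end{cases}\tag{4}$$

*where $\xi^{(j)}\sim\mathcal N(0,I_{s-1})$. In the second case, the reduced system*

$$A^{(j)}L^{(j)}y\le z^{(j)}-A^{(j)}w^{(j)}\tag{5}$$

*is nondegenerate.*

*Proof.* Suppose first that $a_j=0$, so that $\{j\}\notin\mathcal I(A,z)$. If $z_j\ne0$, small changes of $z_j$ do not affect the inequality $0\le z_j$. If $z_j=0$, the other inequalities have no common solution, since the zero row would be active there. Either way, $\beta$ is locally constant in $z_j$.

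Now let $a_j\neq0$, and abbreviate $L:=L^{(j)}$, $w:=w^{(j)}$, $\zeta:=\xi^{(j)}$.

*Step 1: Coordinates.* By (2) and (3),

$$a_j^Tv=1,\qquad a_j^Tw=z_j,\qquad a_j^TL=0,\tag{6}$$

the last because $\|L^Ta_j\|^2=\sigma^2-\sigma^2=0$. Let $\tau\sim\mathcal N(a_j^T\mu-z_j,\sigma^2)$ be independent of $\zeta$. The Gaussian vector $w+L\zeta+\tau v$ has mean $\mu$ by (2) and covariance matrix $\Sigma$ by (3), so we may take it to be $\xi$. Then $a_j^T\xi-z_j=\tau$. Put

$$g(x):=\max_{i\ne j}\,(a_i^Tx-z_i),\qquad Y:=g(w+L\zeta).$$

The variable $Y$ is independent of $\tau$, and $Y\le0$ means that $\zeta$ solves (5).

*Step 2: The reduced system.* Let $y$ solve (5) with active set $J$. By (6), the point $w+Ly$ solves $Ax\le z$ with active set $J\cup\{j\}$, and

$$\begin{pmatrix}A^J\\ a_j^T\end{pmatrix}(L,v)=\begin{pmatrix}A^JL&A^Jv\\0&1\end{pmatrix}.$$

The first factor has rank $\#J+1$ by nondegeneracy. The square matrix $(L,v)$ is invertible, since $(L,\sigma v)(L,\sigma v)^T=\Sigma$. Hence $\operatorname{rank}A^JL=\#J$, so (5) is nondegenerate.

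If $Y=0$, then $\zeta$ solves (5) with an active row, and this row is nonzero by what was just shown. So $\zeta$ lies on one of finitely many fixed hyperplanes, and therefore

$$\mathbb P(Y=0)=0.\tag{7}$$

*Step 3: The difference quotient.* For $h\ne0$, let $\Delta:=(0,h]$ if $h>0$ and $\Delta:=(h,0]$ if $h<0$. With $e_j$ the $j$-th unit vector, we have $\beta(z+he_j)=\mathbb P(\tau\le h,\ g(\xi)\le0)$, so

$$q_h:=\frac{\beta(z+he_j)-\beta(z)}{h}=\frac{\mathbb P(\tau\in\Delta,\ g(\xi)\le0)}{|h|}.$$

Let $c:=\max_i|a_i^Tv|$. When $\tau\in\Delta$, we have $Y-c|h|\le g(\xi)\le Y+c|h|$. Independence of $\tau$ and $Y$ then gives

$$\frac{\mathbb P(\tau\in\Delta)}{|h|}\;\mathbb P(Y\le-c|h|)\ \le\ q_h\ \le\ \frac{\mathbb P(\tau\in\Delta)}{|h|}\;\mathbb P(Y\le c|h|).\tag{8}$$

As $h\to0$, the common factor tends to $f_j(z_j)$. By (7), the other two factors tend to $\mathbb P(Y\le0)$. Thus

$$\frac{\partial\beta}{\partial z_j}(z)=f_j(z_j)\,\mathbb P(Y\le0),$$

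which is the second expression in (4). If $\{j\}\notin\mathcal I(A,z)$, then $Y<0$ is impossible, since $w+L\zeta$ would be a solution with active set $\{j\}$. In that case $\mathbb P(Y\le0)=0$ by (7). $\square$

**Remark 3.1.** The proof shows slightly more. Under the assumptions of the theorem, the second expression in (4) is valid and (5) is nondegenerate for every $j$ with $a_j\ne0$, whether or not $\{j\}\in\mathcal I(A,z)$.

## 4. Discussion of the result

Nothing in this section is needed for Theorem 3.1.

### 4.1. Higher order derivatives

The partial derivatives in (4) do form a gradient, and the formula can be iterated, as observed in [6, Section 4.4]. Remark 3.1 gives a direct proof. For the stability of nondegeneracy, compare [7, Proposition 3.1].

**Corollary 4.1.** *Let $\Sigma$ be positive definite. The set $N(A)$ of all $z$ for which $Ax\le z$ is nondegenerate is open, and $\beta$ is of class $\mathcal C^\infty$ on it.*

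*Proof.* The complement of $N(A)$ is the union of the sets

$$\{Ax+u\mid x\in\mathbb R^s,\ u\ge0,\ u_i=0\ (i\in I)\}$$

over all $I$ with $\operatorname{rank}A^I<\#I$. These are finitely generated cones, hence closed, so $N(A)$ is open.

For $z\in N(A)$, the variable $Y_0:=\max_i(a_i^T\xi-z_i)$ has no atom at zero, by the argument for (7). Since

$$\mathbb P(Y_0\le-\varepsilon)\le\beta(z')\le\mathbb P(Y_0\le\varepsilon)\qquad(\|z'-z\|_\infty\le\varepsilon),$$

$\beta$ is continuous on $N(A)$.

Suppose that class $\mathcal C^k$ has been established for all $A,\mu,\Sigma$ in all dimensions. (For systems without rows or without variables, $\beta$ is locally constant on $N(A)$.) If $a_j=0$, then $\partial\beta/\partial z_j$ vanishes on $N(A)$. Otherwise, Remark 3.1 gives

$$\frac{\partial\beta}{\partial z_j}(z)=f_j(z_j)\,\mathbb P\big(B\xi^{(j)}\le d(z)\big)\qquad(z\in N(A)).$$

Here $B:=A^{(j)}L^{(j)}$ does not depend on $z$, and the affine map $d(z):=z^{(j)}-A^{(j)}w^{(j)}$ sends $N(A)$ into $N(B)$. So all partial derivatives are of class $\mathcal C^k$, and $\beta$ is of class $\mathcal C^{k+1}$. $\square$

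### 4.2. Singular Gaussian distribution functions

We also recover [6, Theorem 4.1].

**Corollary 4.2.** *Let $\eta\sim\mathcal N(\nu,\Gamma)$, where $\Gamma=AA^T$ may be singular and has entries $\gamma_{ik}$ and columns $\gamma_k$. Assume that $Ax\le z-\nu$ is nondegenerate. Then the distribution function $F_\eta$ is of class $\mathcal C^\infty$ near $z$. Its $j$-th partial derivative at $z$ is zero if $\{j\}\notin\mathcal I(A,z-\nu)$, and otherwise equals*

$$f_{\eta_j}(z_j)\,F_{\tilde\eta}(z^{(j)}).$$

*Here $f_{\eta_j}$ is the density of $\eta_j$, and $\tilde\eta$ is obtained by removing component $j$ from a vector with distribution*

$$\mathcal N\big(\nu+\gamma_{jj}^{-1}(z_j-\nu_j)\gamma_j,\ \ \Gamma-\gamma_{jj}^{-1}\gamma_j\gamma_j^T\big).$$

*Proof.* Apply Theorem 3.1 and Corollary 4.1 with $\mu=0$, $\Sigma=I_s$ and right-hand side $z-\nu$. For $a_j\neq0$ we have $\sigma^2=\gamma_{jj}$ and $Av=\gamma_j/\gamma_{jj}$. By (2) and (3), the vector $\nu+Aw^{(j)}+AL^{(j)}\xi^{(j)}$ has the displayed distribution. $\square$

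### 4.3. The role of nondegeneracy

Inequality (8) holds at every $z$, provided $a_j\neq0$. All limit points of $q_h$ as $h\to0$ therefore lie between

$$f_j(z_j)\,\mathbb P(Y<0)\qquad\text{and}\qquad f_j(z_j)\,\mathbb P(Y\le0).$$

Both values can occur. For the system $x\le z_1$, $x\le z_2$ in one variable at $z_1=z_2$, we have $Y=0$, and the right and left derivatives in $z_1$ are $0$ and $f_1(z_1)$.

Thus the second expression in (4) requires only (7). That condition also holds if no pair $(a_i,z_i)$ with $i\ne j$ is a multiple of $(a_j,z_j)$. Indeed, an atom of $Y$ at zero requires $a_i^TL=0$ and $a_i^Tw=z_i$ for some $i\ne j$. Since $L$ has rank $s-1$, (6) then gives $a_i=\lambda a_j$ and $z_i=\lambda z_j$ for some $\lambda$. So (8) also yields the derivative formula of Theorem 1.1.

### 4.4. Relation with existing proofs

The decomposition in Step 1 is ordinary Gaussian regression. It lies behind the regular formula in [12], and it is used in [9] and in the computation of densities of Gaussian maxima [4]. The fact that a Gaussian vector avoids fixed hyperplanes also plays the same role in [9] as it does here.

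Geometrically, (8) encloses a thin layer of the polyhedron between two prisms. Comparison with a prism is the classical way to differentiate the volume of a polytope (see [3, Chapter 7]), and prisms over facets are used for Gaussian measure in [5]. Our prisms run in the direction $\Sigma a_j$, so their probabilities factor exactly. No estimate on faces of lower dimension is needed, and unbounded polyhedra need no separate treatment.

Compared with [6], the proof dispenses with:

- both applications of the inclusion-exclusion identity;
- the regular gradient formula;
- the local constancy of $\mathcal I(A,z)$ and its closure under taking subsets;
- the exact correspondence of active sets in [6, Proposition 6.1], of which only the immediate direction appears, in Step 2.

Compared with [9], there are two simplifications. First, (8) replaces the integral representation, the almost sure convergence of indicators, the appeal to dominated convergence and the differentiation of the integral. The saving here is in tools rather than in lines. The only limits taken are the derivative of a univariate normal distribution function and the limit of a distribution function at a point without mass.

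Second, the distinction between parallel and nonparallel rows disappears, and no further argument is needed to reach the full theorem. Deducing Theorem 3.1 from Theorem 1.1 would require removing coincident hyperplanes that miss the polyhedron, as in the nondegenerate system $x\le0$, $x\le1$, $x\le1$. One would still have to prove the first case of (4) and the nondegeneracy of (5). In Section 3, the rank identity gives that nondegeneracy, and its consequence (7) gives both cases of (4).
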